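# A Short Correctness Proof for the Intervention-Proving Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof that Hopkins's intervention-proving algorithm is sound and complete. The algorithm decides whether one single-variable event is an actual cause of another under the original Halpern–Pearl definition, given that both occur in a finite recursive causal model. Our proof uses an arbitrary witness of causation to select one branch of the search tree, and checks the last node of that branch directly. It needs no characterization of the tree and no separate theorem on projections.

## Introduction

The intervention-proving algorithm (IP) of (Hopkins 2002a) decides actual causation as defined in (Halpern & Pearl 2001). It projects the model onto a smaller set of variables and then searches backwards from the effect. The main theorem of that paper, Theorem 10, states that IP is correct.

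Hopkins first shows that projection preserves causation (his Theorem 5). Three inductive lemmas then describe exactly which interventions occur in the search tree (Lemmas 7–9, with details deferred to (Hopkins 2002b)). Finally, a witness is enlarged and then trimmed until it fits that description. We know of no other proof of the theorem.

We keep a form of Lemma 7 and replace everything else with one construction. A witness determines a counterfactual world, and we let the search read its values from that world. The search may not arrive at the witness we began with, but the node at which it stops passes the algorithm's test. The proof uses only the definitions, and Hopkins's Theorems 5, 11 and 12 follow as corollaries.

The ingredients have precedents. Freezing variables off the causal paths at their counterfactual values is the idea behind Hopkins's Theorems 5 and 12; see also (Halpern & Pearl 2005, Appendix A.1) and (Halpern 2016, Section 2.9). The projection theorem is generalized in (Eiter & Lukasiewicz 2002). Unfolding backwards from the effect, guided by a given witness, appears in the completeness arguments of (Reyd, Diaconescu, & Dessalles 2025, Appendix G.6) and (Woydt et al. 2026, Proposition 4 and Theorem 6). Those arguments concern other algorithms, with contingencies held at their actual values, so that condition AC2(c) below does not arise. Our contribution is to see that one such unfolding handles the search, the projection and AC2(c) together.

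## Formal Description of the Problem

A *causal model* $M=(\mathbf U,\mathbf V,\mathbf F)$ has finitely many exogenous variables $\mathbf U$ and endogenous variables $\mathbf V$, all with finite domains, and an equation $V=F_V(\cdot)$ for each $V\in\mathbf V$. We hold $\mathbf U$ at a given value $\mathbf u$ throughout and drop it from the notation. From now on, "variable" means endogenous variable. The *parents* of $V$ are the variables on which $F_V$ depends. We assume that $M$ is *recursive*: the graph with an edge from each parent to its child is acyclic. All paths are directed.

An *intervention* $\mathbf a$ assigns values to some of the variables, and juxtaposition denotes the union of interventions on disjoint sets. The *solution under* $\mathbf a$ is the unique assignment to $\mathbf V$ that extends $\mathbf a$ and obeys the equation of every variable not set by $\mathbf a$. Its value at $Y$ is written $Y_{\mathbf a}$. The solution under the empty intervention gives the *actual values*.

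**Definition 1** *Let $X,Y\in\mathbf V$. We call $X=x$ an* actual cause *of $Y=y$, and write $x\propto y$, when the following hold.*

*(AC1) The actual values of $X$ and $Y$ are $x$ and $y$.*

*(AC2) For some value $x'$ of $X$ and some assignment $\mathbf w$ to a set $\mathbf W\subseteq\mathbf V\setminus\{X\}$:*

- *(a) $Y_{x'\mathbf w}\ne y$;*
- *(b) $Y_{x\mathbf w}=y$;*
- *(c) $Y_{x\mathbf{wz}}=y$ whenever $\mathbf z$ gives a set $\mathbf Z\subseteq\mathbf V\setminus(\mathbf W\cup\{X\})$ its actual values.*

We call an intervention $x'\mathbf w$ satisfying AC2 a *witness*. The usual minimality condition AC3 is automatic for a single variable, because an empty cause cannot satisfy both (a) and (b).

**Example** The Desert Traveler story (Pearl 2000) has binary variables for shooting a canteen ($X$), poisoning it ($P$), dehydration ($D=X$), intake of poison ($C=P\wedge\neg X$) and death ($Y=C\vee D$). In the actual world, $X=P=Y=1$. One witness that the shot caused the death is $\{X=0,C=0,P=1\}$.

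## Projecting the Model

IP begins with the following reduction, due to Hopkins.

**Definition 2** *Let $\mathbf V'$ consist of $X$, $Y$, the interior variables of paths from $X$ to $Y$, and the parents of $Y$ and of those interior variables. Let $\mathbf d$ give $\mathbf V\setminus\mathbf V'$ its actual values. The* W-projection *$M'$ is the model on $\mathbf V'$ obtained by substituting $\mathbf d$ into the equations.*

Nothing below changes if the parents of $X$ are retained too. We use only two immediate consequences of the definition.

**(P1)** The solution of $M'$ under $\mathbf a$ is the restriction to $\mathbf V'$ of the solution of $M$ under $\mathbf{ad}$. Since $\mathbf d$ consists of actual values, the two models have the same actual values on $\mathbf V'$.

**(P2)** A variable other than $X$ on a path from $X$ to $Y$ has the same parents and the same equation in $M'$ as in $M$.

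## Correctness of the Intervention-Proving Approach

We restate the algorithm from Figure 4 of (Hopkins 2002a).

> **IP**
> 1. Form $M'$. Index its variables $0,1,2,\dots$ so that each has a smaller index than its parents.
> 2. Return true if Walk$(\{Y=y'\},0)$ returns true for some $y'\neq y$. Otherwise return false.
>
> **Walk**$(\mathbf a,j)$, working in $M'$
> 1. If $\mathbf a$ has the form $x'\mathbf b$, and AC2(b) and (c) hold with $\mathbf b$ in place of $\mathbf w$, return true.
> 2. For each setting $V=v$ in $\mathbf a$, where $V\ne X$ has index $k\ge j$, and each assignment $\mathbf p$ to the parents of $V$ that is consistent with $\mathbf a$ and has $F_V(\mathbf p)=v$: if Walk$((\mathbf a\setminus\{V=v\})\cup\mathbf p,\,k)$ returns true, return true.
> 3. Return false.

The interventions $\mathbf a$ are the *nodes* of the search tree, and a move in step 2 of Walk *eliminates* $V$. Hopkins gives $Y$ index $0$, which we do not need. As in his paper, AC1 is checked beforehand and is not part of IP.

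**Lemma 3** *Let $\mathbf a$ be a node, and let $\mathbf E$ be the set of variables eliminated on the branch leading to it.*

*(a) No variable of $\mathbf E$ is set by $\mathbf a$.*

*(b) An assignment to $\mathbf V'$ that extends $\mathbf a$ and obeys the equations of $\mathbf E$ in $M'$ extends every node of the branch. In particular, it gives $Y$ a value other than $y$.*

**Proof** The indices of eliminated variables never decrease along a branch, and each move inserts only variables of larger index than the one it removes. So an eliminated variable never returns, which gives (a). For (b), an assignment that extends $(\mathbf a'\setminus\{V=v\})\cup\mathbf p$ and obeys the equation of $V$ gives $V$ the value $F_V(\mathbf p)=v$, and so extends $\mathbf a'$. Repeat this back to the initial node $\{Y=y'\}$. ∎

By part (a) the tree is finite. Hence IP terminates, and it returns true exactly when some node passes the test in step 1 of Walk.

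**Theorem 4** (Hopkins's Theorem 10) *Let $M$ be a finite recursive causal model in which $X$ and $Y$ have actual values $x$ and $y$. Then IP returns true if and only if $x\propto y$ in $M$.*

**Proof** Suppose that a node $x'\mathbf b$ passes the test. By Lemma 3(a), the solution of $M'$ under $x'\mathbf b$ obeys the equations of the eliminated variables, so by Lemma 3(b) it has $Y\neq y$. Thus $x'\mathbf b$ is a witness in $M'$. By (P1), $x'\mathbf{bd}$ is a witness in $M$.

Conversely, let $x'\mathbf w$ be a witness in $M$, and let $s$ be the solution of $M$ under it. Call $V\ne X$ *live* if $M$ has a path from $X$ to $V$ that contains no member of $\mathbf W$, endpoints included. Select a branch by the following rule.

> Start at $\{Y=s(Y)\}$. While the current node contains a live variable, eliminate the one of least index, giving its parents their values in $s$.

The start is legal by AC2(a), and so is each move. Every variable in a node is $Y$ or an ancestor of $Y$, so a live one has the same equation in both models by (P2), and $s$ obeys that equation. Consistency holds because every node is a restriction of $s$. The index condition holds because every live variable present after a move has a larger index than the one just eliminated.

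Let $\mathbf E$ be the set of eliminated variables, all of which are live. Let $\mathbf B$ be the set of variables in the last node, none of which is live, and let $\mathbf b$ be the restriction of $s$ to $\mathbf B\setminus\{X\}$. Take any $\mathbf Z\subseteq\mathbf V'\setminus(\mathbf B\cup\{X\})$. Let $\mathbf z$ and $\mathbf z_0$ give $\mathbf Z$ and $\mathbf Z\cap\mathbf E$ their actual values, and compare

$$t=\text{the solution of }M'\text{ under }x\mathbf{bz},\qquad r=\text{the solution of }M\text{ under }x\mathbf{wz}_0 .$$

We have $r(Y)=y$ by AC2(c), and we claim that $t(Y)=r(Y)$.

First, $r$ differs from $s$ only at $X$ and at live variables. Otherwise, take a counterexample $V$ that comes first in a topological order of $M$. It lies outside $\mathbf W\cup\mathbf E\cup\{X\}$, so $r$ and $s$ both obey its equation. They therefore differ at a parent of $V$, which must be $X$ or live. This makes $V$ live, a contradiction. It follows that $r$ extends $x\mathbf b$, so $r$ and $t$ agree on $\mathbf B$.

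Now go back up the branch. If $r$ and $t$ agree on the variables of a node, then they agree on the variable $V$ whose elimination produced that node. Indeed, if $V\in\mathbf Z$, both give it its actual value. If not, both compute it by the same equation from its parents, which lie in the node. On reaching the start we obtain $t(Y)=r(Y)=y$.

Thus $\mathbf b$ satisfies AC2(c) in $M'$, and taking $\mathbf Z=\emptyset$ gives AC2(b). Finally, $X\in\mathbf B$: otherwise, for $\mathbf Z=\emptyset$, the solution $t$ would extend the last node and obey the equations of $\mathbf E$, so Lemma 3(b) would give $t(Y)\ne y$. The last node is therefore $x'\mathbf b$, and it passes the test. ∎

**Example** For the witness $\{X=0,C=0,P=1\}$ above, the live variables are $D$ and $Y$. The rule selects the branch
$$\{Y=0\}\ \to\ \{C=0,D=0\}\ \to\ \{C=0,X=0\}.$$

The proof of the main theorem is now complete. The remaining statements are by-products, and all assume the hypotheses of Theorem 4.

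**Corollary 5** (Hopkins's Theorem 5) *We have $x\propto y$ in $M$ if and only if $x\propto y$ in $M'$.*

**Proof** The proof of Theorem 4 turns a witness in $M$ into a witness in $M'$. Appending $\mathbf d$ does the reverse. ∎

**Corollary 6** *IP remains correct if any or all of the moves that eliminate a non-descendant of $X$ are forbidden.*

**Proof** Forbidding moves creates no new node, and the selected branch eliminates only descendants of $X$. ∎

In particular, it does not matter whether IP may eliminate a variable with no parents. Hopkins's pseudocode permits such moves, while his Lemma 8 describes the tree without them. Theorem 4 holds under both readings.

**Corollary 7** (Hopkins's Theorem 11) *No intervention occurs twice in the search tree.*

**Proof** Let a node $\mathbf a$ set the variables $\mathbf B$, and let $\mathbf E$ be as in Lemma 3. Each member of $\mathbf E$ has a path to $Y$ within $\mathbf E$, possibly of length zero. Also, $\mathbf E\cup\mathbf B$ contains $Y$ and all parents in $M'$ of members of $\mathbf E$. So $\mathbf E$ is exactly the set of variables having a path to $Y$ in $M'$ that avoids $\mathbf B$. Thus $\mathbf a$ determines which variables were eliminated, and the indices determine their order. By Lemma 3, the solution of $M'$ under $\mathbf a$ determines all the values on the branch. ∎

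## Checking AC2(c)

Hopkins shortens the test of AC2(c) by limiting the candidates for $\mathbf Z$. Given $\mathbf W$, let $\mathbf Z^C$ be the set of variables other than $X$ that lie on a path from $X$ to $Y$ avoiding $\mathbf W$.

**Corollary 8** (Hopkins's Theorem 12) *Requiring AC2(c) only for $\mathbf Z\subseteq\mathbf Z^C$ does not change whether $x\propto y$.*

**Proof** Every witness meets the weaker requirement. Conversely, suppose that $x'\mathbf w$ satisfies the weakened AC2, and select a branch as in Theorem 4. Each member of $\mathbf E$ is live and has a path to $Y$ within $\mathbf E$, so $\mathbf E\subseteq\mathbf Z^C$. The proof of the theorem invoked AC2(c) for $\mathbf w$ only on subsets of $\mathbf E$. Hence IP returns true, and $x\propto y$. ∎

IP therefore stays correct when it uses this shorter test in $M'$. Every node that passed before still passes. If a node passes the shorter test, then Lemma 3 and Corollary 8 give $x\propto y$ in $M'$, and Corollary 5 gives $x\propto y$ in $M$.

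## Conclusions

We have proved IP correct, projection step included, by examining a single branch of its search tree. The counterfactual world of a witness supplies the values on that branch, and the paths that the witness leaves open determine where it stops. An exact description of the tree remains useful for counting its nodes, but correctness does not depend on one.

## References

Eiter, T., and Lukasiewicz, T. 2002. Causes and explanations in the structural-model approach: Tractable cases. In *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.0566.

Halpern, J. Y. 2016. *Actual Causality*. MIT Press.

Halpern, J. Y., and Pearl, J. 2001. Causes and explanations: A structural-model approach. Part I: Causes. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 194–202.

Halpern, J. Y., and Pearl, J. 2005. Causes and explanations: A structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science* 56(4):843–887. arXiv:cs/0011012.

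Hopkins, M. 2002a. Strategies for determining causes of events. In *Proceedings of the Eighteenth National Conference on Artificial Intelligence*, 546–552.

Hopkins, M. 2002b. Strategies for determining causes of events. Technical Report R-302-L, UCLA Cognitive Systems Laboratory.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Reyd, S.; Diaconescu, A.; and Dessalles, J.-L. 2025. Searching for actual causes: Approximate algorithms with adjustable precision. arXiv:2507.07857.

Woydt, T.; Zečević, M.; Kersting, K.; and Willig, M. 2026. Tracing actual causes with counterfactual witness maps. arXiv:2611.17937.
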